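# Maximum norm stability and error estimates for total variation minimization with finite elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous finite element approximations of the Rudin–Osher–Fatemi problem satisfy no maximum principle in general. We prove that on quasi-uniform triangulations of a Lipschitz polytope, for every polynomial degree and without angle conditions, the discrete minimizer is bounded by a constant times the maximum norm of the datum. The constant is independent of the mesh-size and the fidelity parameter. For bounded data the approximations converge at every Lebesgue point of the exact solution. For piecewise affine elements on the unit cube in dimensions $2\le d\le7$ and data in $C^{0,\beta}$, $0<\beta\le1$, the maximum norm error is $O(h^{2\beta/(3+\beta)})$ up to a logarithmic factor. The exponent cannot be improved, even on uniform meshes.

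**Key words.** total variation, finite elements, maximum norm, stability, pointwise error estimates

**AMS subject classifications.** 65N12, 65N15, 65N30, 49Q20

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope, $g\in L^\infty(\Omega)$, and $\alpha>0$. We study the functional

$$E(v)=\|Dv\|+(\alpha/2)\|v-g\|_{L^2(\Omega)}^2,$$

where $\|Dv\|$ is the isotropic total variation. Its minimizer in $BV(\Omega)\cap L^2(\Omega)$ is denoted by $u$. Its minimizer in the space $\mathcal S^k(\mathcal T_h)$ of continuous piecewise polynomials of degree $k\ge1$ on a quasi-uniform triangulation is denoted by $u_h$.

Bartels [Bar12] showed that continuous elements converge to $u$ in $L^2(\Omega)$, whereas piecewise constants in general do not. The convergent method, however, loses the order structure of the problem. Piecewise constants can be truncated and split into level sets, and these operations underlie the pointwise theory of $E$, beginning with the bound $\|u\|_{L^\infty}\le\|g\|_{L^\infty}$. Neither operation preserves $\mathcal S^k(\mathcal T_h)$. Since $W^{1,1}$ does not embed into $L^\infty$, energy estimates do not exclude spikes in $u_h$ whose height grows under refinement. We ask whether such spikes occur, and how accurate the point values of $u_h$ are.

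Our first result, Theorem 3.1, is the estimate

$$\|u_h\|_{L^\infty(\Omega)}\le c\|g\|_{L^\infty(\Omega)}$$

for all $d$ and $k$, with $c$ independent of $h$, $\alpha$, and $g$. Its proof also gives convergence at every Lebesgue point of $u$, and uniform convergence on compact sets of continuity points.

Our second result, Theorem 5.1, concerns $k=1$, $\Omega=(0,1)^d$, $d\le7$, and $g\in C^{0,\beta}(\overline\Omega)$. It states that

$$\|u-u_h\|_{L^\infty(\Omega)}\le c\,h^{2\beta/(3+\beta)}(1+|\log h|)^\kappa .$$

Theorem 6.1 shows that the exponent is optimal on uniform meshes. For Lipschitz data the worst-case order is therefore $1/2$, although the nodal interpolant of $u$ has order $1$.

The error estimate is proved in three steps. First, we mollify the discrete primal and dual solutions and bound their duality gap locally, both in space and in the range of $u$. Second, we show that a large error at one point spreads along a level surface. Third, we compare the cost of this spreading with the available gap. It follows that the number of regions where the error exceeds a threshold decays geometrically as the threshold is raised.

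The a priori estimates for $E$ that we know of concern the energy or integral norms. The $L^2$ rate $h^{1/6}$ in [Bar12] adapts an argument from [WL11] and was improved to $h^{1/4}$ on star-shaped domains in [BNS14]. The rate $h^{1/2}$ is available for an anisotropic total variation on Cartesian grids [BNS15], and for Crouzeix–Raviart elements under conditions on the dual solution [CP20, BK22]. Graded meshes are studied in [BTW22]. None of the $L^2$ rates on quasi-uniform meshes yields boundedness through an inverse estimate. The smearing of oblique edges behind our lower bound was analyzed for the energy of a finite difference scheme in [CC23]. Elementwise statistical bounds for the anisotropic graph total variation, where level set comparisons are available, are given in [Zha26].

Classical maximum norm estimates for finite elements use a discrete maximum principle [CR73], regularized Green's functions [RS82], or linearization about a smooth solution [FR78]. The discrete De Giorgi estimates of [AC86, DSS21] require angle conditions. To our knowledge, even the boundedness of $u_h$ on general quasi-uniform meshes has not been established before. We use the superapproximation property from [NS74], a choice of truncation levels in the manner of [KM94], and the proof of the mean value inequality on submanifolds from [MS73]. The weighted inequality (4.9) may be viewed as a discrete analogue of stability inequalities such as the one in [SZ98].

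Section 2 collects known facts. Section 3 treats stability and pointwise convergence. The duality gap is localized in section 4, the error estimate is proved in section 5, and its sharpness is shown in section 6.

## 2. Preliminaries

The functions $\alpha u$ and $\alpha u_h$ are the minimizers for the datum $\alpha g$ and fidelity parameter $1$. **In this section and in all proofs we therefore take $\alpha=1$.** We write $(\cdot,\cdot)$ for the $L^2$ product. The generic constant $c$ may depend on $\Omega$, $k$, and the quasi-uniformity constant.

### 2.1. Finite element spaces

The triangulations are conforming and simplicial. Every $T\in\mathcal T_h$ has diameter at most $h$ and contains a ball of radius $h/c$. We use the standard inverse estimates and, for the nodal interpolant, the bound [BS08]

$$h^{-1}\|v-\mathcal I_hv\|_{L^\infty(T)}+\|\nabla(v-\mathcal I_hv)\|_{L^\infty(T)}\le ch\|D^2v\|_{L^\infty(T)}.\tag{2.1}$$

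Let $r\ge h$, $|D^j\chi|\le cr^{-j}$ for $j\le k+1$, and $v_h\in\mathcal S^k(\mathcal T_h)$. Since $D^{k+1}v_h=0$ on $T$, interpolation and inverse estimates show that $R=\chi v_h-\mathcal I_h(\chi v_h)$ satisfies

$$h^{-1}\|R\|_{L^1(T)}+\|\nabla R\|_{L^1(T)}\le c\frac hr\Big(\|\nabla v_h\|_{L^1(T)}+\frac1r\|v_h\|_{L^1(T)}\Big)\le\frac cr\|v_h\|_{L^1(T)}.\tag{2.2}$$

The $L^2$ projection $P_h$ onto $\mathcal S^k(\mathcal T_h)$ is bounded in $L^1$ and $L^\infty$ uniformly in $h$ [DDW75].

### 2.2. Optimality conditions

By the chain rule for subdifferentials there is $p_h\in L^\infty(\Omega;\mathbb R^d)$ with

$$|p_h|\le1,\qquad p_h\cdot\nabla u_h=|\nabla u_h|,\qquad(p_h,\nabla v_h)=(g-u_h,v_h)\tag{2.3}$$

for all $v_h\in\mathcal S^k(\mathcal T_h)$. The choices $v_h=u_h$ and $v_h=P_hv$ with $\|v\|_{L^1}\le1$ give

$$\|u_h\|_{L^2}\le\|g\|_{L^2},\qquad\|u_h\|_{L^\infty}\le c\big(\|g\|_{L^\infty}+h^{-1}\big).\tag{2.4}$$

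We have $u_h\to u$ in $L^2(\Omega)$, because $E$ is strongly convex and $u$ can be approximated in energy by functions in $C^\infty(\overline\Omega)$; cf. [Bar12].

### 2.3. Reflection and level sets

The map $g\mapsto u$ is nonexpansive in $L^\infty$. For every $t$ the set $\{u>t\}$ minimizes $P(U)+\int_U(t-g)$, where $P$ is the perimeter; see [CCC10].

If $\Omega=(0,1)^d$, we extend the mesh and the functions $g,u,u_h$ by even reflection to $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$, and we extend $p_h$ like a gradient. Summing over reflected cubes shows that $u$ is the minimizer on $\mathbb T$. It also shows that (2.3) holds on $\mathbb T$, and on $\mathbb R^d$ for exponentially decaying test functions. The two facts above remain true on $\mathbb T$. By translation invariance, $u$ inherits every modulus of continuity of $g$.

Let $d\le7$, $|t|\le\Lambda$, and $\|g\|_{C^{0,\beta}}\le\Lambda$. Up to a null set, $\{u>t\}$ is then an open set $U$ that is, in balls of a uniform radius around its boundary points, the subgraph of a function with uniformly bounded $C^2$ norm. This follows from the compactness and regularity theory for almost minimizers of the perimeter [Mag12, Chapters 21, 26–28] and Schauder estimates. The mean curvature of $\partial U$ is $g-t$.

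Let $b$ be the signed distance to $\partial U$, positive outside $U$. By [GT01, section 14.6] there are $r_0\in(0,1]$ and $c_b$, depending only on $d,\beta,\Lambda$, such that $b\in C^2(\{|b|<r_0\})$ and

$$|D^2b|\le c_b,\qquad|\Delta b+t-g|\le c_b|b|^\beta\qquad\text{in }\{|b|<r_0\}.\tag{2.5}$$

## 3. Stability and pointwise convergence

We write $\Omega_r=\Omega_r(x_0)=\Omega\cap B_r(x_0)$. By the uniform cone property there is $r_\Omega\in(0,1]$ with the following property. For each $x_0\in\overline\Omega$ there is a smooth probability density $\varrho$, supported in $B_1$ and satisfying $\|\varrho\|_{C^1}\le c$, such that $x+\varepsilon y\in\Omega$ whenever $x\in\overline\Omega\cap B_{r_\Omega}(x_0)$, $y\in\operatorname{supp}\varrho$, and $0<\varepsilon\le r_\Omega$.

**Proposition 3.1** (mean value inequality). *Let $x_0\in\overline\Omega$, $\lambda\in\mathbb R$, and $h\le r\le r_\Omega$ with $\alpha r\|g-\lambda\|_{L^\infty(\Omega)}\le1$. Then*

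$$|u_h(x_0)-\lambda|\le cr^{-d}\int_{\Omega_r}|u_h-\lambda|\,\mathrm dx .$$

*Proof.* Subtracting $\lambda$ from $g$ and $u_h$, we may assume $\lambda=0$. Then $\|g\|_{L^\infty}\le1/r$, and $\|u_h\|_{L^\infty}\le c/h$ by (2.4). For $r<256h$ the assertion is an inverse estimate, so let $r\ge256h$. Set $M=r^{-1}\int_{\Omega_r}|u_h|$. All cutoff functions below take values in $[0,1]$ and have $j$th derivatives bounded by $cr^{-j}$.

*Step 1: a Caccioppoli inequality.* Test (2.3) with $\mathcal I_h(\chi u_h)$, where $\chi=1$ on $B_{3r/4}$ and $\operatorname{supp}\chi\subset B_{7r/8}$. By (2.2) and $\|g-u_h\|_{L^\infty}\le c/h$, omitting $\mathcal I_h$ causes an error of at most $cM$. Hence

$$\int_{\Omega_{3r/4}}\big(|\nabla u_h|+u_h^2\big)\le cM.\tag{3.1}$$

*Step 2: approximate truncation.* For $t\ge0$ let $z=\operatorname{sign}(u_h)(|u_h|-t)_+$ and $v=u_h-\zeta z$, where $\zeta=1$ on $B_{r/4}$ and $\operatorname{supp}\zeta\subset B_{3r/8}$. We have $|v|\le|u_h|$ and $|\nabla v|\le|\nabla u_h|-\zeta|\nabla z|+|z||\nabla\zeta|$. Therefore

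$$E(v)\le E(u_h)-\int_\Omega\zeta|\nabla z|+\frac cr\int_{\Omega_r}|z|.\tag{3.2}$$

With $e(v)=|\nabla v|+v^2/2$ we also have $\int_{\Omega_{3r/4}}(e(v)+|v|/r)\le cM$.

We now approximate $v$ by a finite element function. Let $\varepsilon=\sqrt{hr}\le r/16$ and $v_\varepsilon(x)=\int\varrho(y)v(x+\varepsilon y)\,\mathrm dy$. Choose a new cutoff $\chi$ with $\chi=1$ on $B_{r/2}$ and support in $B_{5r/8}$, and put

$$\tilde v=\chi v_\varepsilon+(1-\chi)v=\chi v_\varepsilon+(1-\chi)u_h .$$

The $L^1$ norm of $v_\varepsilon-v$ on $\Omega\cap\operatorname{supp}\chi$ is at most $c\varepsilon M$. Jensen's inequality and a change of variables give

$$\int_\Omega\chi\,e(v_\varepsilon)\le\int\varrho(y)\int_\Omega\chi(x-\varepsilon y)\,e(v)(x)\,\mathrm dx\,\mathrm dy\le\int_\Omega\chi\,e(v)+c\frac\varepsilon rM .$$

By convexity, and since $|g|+|\nabla\chi|\le c/r$, it follows that $E(\tilde v)\le E(v)+c(\varepsilon/r)M$.

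On each element meeting $\operatorname{supp}\chi$, the maxima of $|v_\varepsilon|$ and $|\nabla v_\varepsilon|+\varepsilon|D^2v_\varepsilon|$ are bounded by $c\varepsilon^{-d}$ times the integrals of $|v|$ and $|\nabla v|$ over $\Omega\cap(T+B_\varepsilon)$. Thus $\sum_T|T|\,\|D^2(\chi v_\varepsilon)\|_{L^\infty(T)}\le cM/\varepsilon$. From (2.1), (2.2), and (3.1) we obtain

$$h^{-1}\|\tilde v-\mathcal I_h\tilde v\|_{L^1}+\|\nabla(\tilde v-\mathcal I_h\tilde v)\|_{L^1}\le c(h/\varepsilon)M .$$

The functions $g$, $\tilde v$, and $\mathcal I_h\tilde v$ are bounded by $c/h$. Consequently,

$$E(u_h)\le E(\mathcal I_h\tilde v)\le E(v)+c(h/r)^{1/2}M.$$

Combining this with (3.2) and the Sobolev inequality for $\zeta z$, with $d'=d/(d-1)$, yields

$$\|(|u_h|-t)_+\|_{L^{d'}(\Omega_{r/4})}\le\frac cr\int_{\Omega_r}\Big((|u_h|-t)_++(h/r)^{1/2}|u_h|\Big).\tag{3.3}$$

*Step 3: iteration.* Let $r_j=4^{-j}r$, $\delta_j=(h/r_j)^{1/2}$, and $t_0=0$. For a constant $\Theta\ge1$ define

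$$A_j=r_j^{-d}\int_{\Omega_{r_j}}|u_h|,\quad a_j=r_j^{-d}\int_{\Omega_{r_j}}(|u_h|-t_j)_+,\quad b_j=a_j+\delta_jA_j,\quad t_{j+1}=t_j+\Theta b_j .$$

We may assume $u_h(x_0)\ne0$, so that $b_j>0$. If $r_j\ge256h$, then (3.3) and the inequality $(s-\tau)_+\le s^{d'}\tau^{1-d'}$ give $a_{j+1}\le c\Theta^{1-d'}b_j$. Fix $\Theta$ so that $a_{j+1}\le b_j/2$.

The numbers $Y_j=t_j+2\Theta a_j$ satisfy $A_j\le cY_j$ and

$$Y_{j+1}\le Y_j+2\Theta\delta_jA_j\le(1+c\delta_j)Y_j .$$

The sum of the $\delta_j$ over these indices is bounded. At the first index with $r_j<256h$ we therefore have $A_j\le cA_0$. An inverse estimate gives $|u_h(x_0)|\le cA_j$. ∎

**Theorem 3.1** (stability). *For every $d\ge2$ and $k\ge1$ there is a constant $c$, depending only on $\Omega$, $k$, and the quasi-uniformity constant, such that*

$$\|u_h\|_{L^\infty(\Omega)}\le c\|g\|_{L^\infty(\Omega)}$$

*for all $h$, all $\alpha>0$, and all $g\in L^\infty(\Omega)$.*

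*Proof.* Let $G=\|g\|_{L^\infty}>0$. If $G\le1/r_\Omega$, we combine the $L^2$ bound in (2.4) with Proposition 3.1 for $r=r_\Omega$, or with an inverse estimate if $h>r_\Omega$.

Otherwise let $r=1/G$. If $r<256h$, the second bound in (2.4) proves the claim. If $r\ge256h$, let $A$ be the supremum of $r^{-d}\int_{\Omega_r(x_0)}|u_h|$ over $x_0\in\overline\Omega$. Each $\Omega_r(x_0)$ is covered by boundedly many sets $\Omega_{3r/4}(x_i)$. Hence (3.1) and Hölder's inequality give $A^2\le cA/r$, that is, $A\le cG$. Proposition 3.1 completes the proof. ∎

**Corollary 3.1** (pointwise convergence). *Fix $\alpha$ and $g\in L^\infty(\Omega)$. Then $u_h(x)$ converges to the Lebesgue value of $u$ at every Lebesgue point $x$. The convergence is uniform on every compact subset of $\overline\Omega$ at all of whose points a representative of $u$ is continuous.*

*Proof.* For $h\le r\le r_\Omega$ with $2\alpha r\|g\|_{L^\infty}\le1$, Proposition 3.1 gives

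$$|u_h(x)-u(x)|\le cr^{-d}\int_{\Omega_r(x)}|u-u(x)|+cr^{-d/2}\|u-u_h\|_{L^2(\Omega)} .$$

Let $h\to0$ and then $r\to0$. ∎

*Remark 3.1.* The constant in Theorem 3.1 cannot be replaced by $1$. As $\alpha\to\infty$ we have $u_h\to P_hg$, and the $L^2$ projection may overshoot.

## 4. Localization of the duality gap

In this section and the next, $\Omega=(0,1)^d$, $k=1$, $\alpha=1$, and $g\in C^{0,\beta}(\overline\Omega)$. We work on $\mathbb T$ and assume that $h$ is small. Constants may now also depend on $\beta$ and on a bound for $\|g\|_{C^{0,\beta}}$. Set

$$L=|\log h|,\qquad J=\|u-u_h\|_{L^\infty}.$$

We write $A\lesssim B$ if $A\le cL^\kappa B$ with $\kappa$ depending only on $d$. The symbol $\tilde O(B)$ denotes a term whose modulus is $\lesssim B$, and $O(h^\infty)$ a term that is $O(h^N)$ for every $N$.

By section 3, $\|u_h\|_{L^\infty}\le c$. Moreover, for $h\le r\le h^{1/4}$ and $|\lambda|\le\|u\|_{L^\infty}+\|u_h\|_{L^\infty}$,

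$$|u_h(x)-\lambda|\le cr^{-d}\int_{B_r(x)}|u_h-\lambda| .\tag{4.1}$$

Let $h^{2/(3+\beta)}\le\varepsilon\le h^{1/3}$ and $\delta=\varepsilon^{1+\beta}$, so that $(h/\varepsilon)^2\le\delta$. Let $\rho$ be the probability density on $\mathbb R^d$ proportional to $\exp(-(1+|x/\varepsilon|^2)^{1/2})$. It satisfies

$$|D^j\rho|\le c\varepsilon^{-j}\rho\quad(j=1,2),\qquad\rho(x)\le e^{|x-y|/\varepsilon}\rho(y).\tag{4.2}$$

Define $u^\varepsilon=\rho*u_h$, $p^\varepsilon=\rho*p_h$, $g^\varepsilon=\rho*g$, and

$$m=\rho*|\nabla u_h|,\qquad\gamma=m-p^\varepsilon\cdot\nabla u^\varepsilon,\qquad q=1-|p^\varepsilon|,$$

$$\sigma(y)^2=\int\rho(x-y)|u_h(x)-u_h(y)|^2\,\mathrm dx .$$

We call $\gamma$ the gap density. We have $|\nabla u^\varepsilon|\le m$ and $0\le mq\le\gamma$. The function $\sigma(y)^2$ is the sum of $|u^\varepsilon(y)-u_h(y)|^2$ and $\int\rho(x-y)|u_h(x)-u^\varepsilon(y)|^2\,\mathrm dx$. Expanding squares and using (2.3) shows that

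$$\begin{aligned}\int\rho(x-y)|p_h(x)-p^\varepsilon(y)|^2\,\mathrm dx&\le2q(y),\\ \int\rho(x-y)|\nabla u_h(x)|\,|p_h(x)-p^\varepsilon(y)|^2\,\mathrm dx&\le2\gamma(y).\end{aligned}\tag{4.3}$$

Since $q=\min_{|\xi|=1}\rho*(1-p_h\cdot\xi)$, (4.2) also implies

$$m(y)\le e^{|y-y'|/\varepsilon}m(y'),\qquad q(y)\le e^{|y-y'|/\varepsilon}q(y').\tag{4.4}$$

**Lemma 4.1** (consistency). *With $\omega=c(\sqrt{\delta q}+\delta)$, every $v\in BV(\mathbb T)$ satisfies*

$$\Big|\int p^\varepsilon\cdot Dv-(g^\varepsilon-u^\varepsilon,v)\Big|\le\int\omega\,|Dv| .$$

*Moreover, $\omega\le q+c\delta$, and hence $|p^\varepsilon|+\omega\le1+c\delta$.*

*Proof.* Since $p^\varepsilon$ and $\omega$ are continuous, it suffices to consider smooth $v$. Let $R=\rho*v-\mathcal I_h(\rho*v)$. By (2.1) and (4.2),

$$h^{-1}|R|+|\nabla R|\le c(h/\varepsilon)\,\rho*|\nabla v|.$$

By (2.3), the expression to be estimated equals

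$$(p_h-p^\varepsilon,\nabla R)-(\operatorname{div}p^\varepsilon,R)-(g-u_h,R).$$

The last term is bounded by $c\delta\|\nabla v\|_{L^1}$. For every fixed $y$ we have

$$|p_h-p^\varepsilon|+\varepsilon|\operatorname{div}p^\varepsilon|\le|p_h-p^\varepsilon(y)|+c\,\rho*|p_h-p^\varepsilon(y)| .$$

The first two terms are therefore bounded by

$$c\sqrt\delta\int_{\mathbb T}|\nabla v(y)|\int_{\mathbb R^d}(\rho+\rho*\rho)(x-y)\,|p_h(x)-p^\varepsilon(y)|\,\mathrm dx\,\mathrm dy .$$

As $\rho*\rho\le c\varepsilon^{-d}e^{-3|x|/(4\varepsilon)}$, we have $\int(\rho*\rho)^2/\rho\le c$. By the Cauchy–Schwarz inequality and (4.3), the inner integral is at most $c\sqrt{q(y)}$. The bound for $\omega$ is Young's inequality. ∎

For $x_0\in\mathbb T$ we consider the slabs

$$Z_r(x_0)=\{x\in B_r(x_0):|u(x)-u(x_0)|\le LJ\}.$$

**Proposition 4.1** (local gap). *If $\varepsilon^\beta\le J$ and $\varepsilon\le r\le1$, then*

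$$\int_{Z_r(x_0)}(m+\sigma/\varepsilon)\lesssim Jr^{d-1},\qquad\int_{Z_r(x_0)}\gamma\lesssim(\delta+\varepsilon^2/r^2)\,Jr^{d-1}.$$

*Proof.* Enlarging $r$ by a power of $L$ changes the right-hand sides only by such a power. We may thus assume $r\ge L^{\kappa_0}\varepsilon$, with $\kappa_0=\kappa_0(d)\ge3$ chosen in Step 3.

*Step 1: a pointwise inequality.* For $y\in\mathbb R^d$ define

$$v_y(x)=\rho(x-y)(u_h(x)-u^\varepsilon(y)),\qquad W=\rho*(u_hp_h)-u^\varepsilon p^\varepsilon .$$

Differentiation gives $(p_h,\nabla v_y)=\gamma(y)-\operatorname{div}W(y)$, with the product taken over $\mathbb R^d$. Since $u_h$ is piecewise affine, $R_y=v_y-\mathcal I_hv_y$ satisfies

$$h^{-1}|R_y|+|\nabla R_y|\le c(h/\varepsilon)\,\rho(\cdot-y)\big(|\nabla u_h|+|u_h-u^\varepsilon(y)|/\varepsilon\big).$$

Using (2.3) and $\int\nabla R_y=0$ we find

$$(p_h,\nabla v_y)=(g-u_h,v_y)+(p_h-p^\varepsilon(y),\nabla R_y)-(g-u_h,R_y).$$

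Since $\int v_y=0$ and $(u_h,v_y)\ge0$, the first term is at most $c\varepsilon^\beta\sigma(y)$. Applying (4.3) to the second, we obtain

$$\gamma-\operatorname{div}W\le c\sqrt\delta\big(\sqrt{m\gamma}+\sigma\sqrt q/\varepsilon\big)+c\delta(m+\sigma/\varepsilon).\tag{4.5}$$

We need two bounds for $W$:

$$|W|\le\sigma\sqrt{2q},\qquad|W\cdot\nabla u^\varepsilon|\le cL^2J\gamma+O(h^\infty).\tag{4.6}$$

The first follows from (4.3). For the second, write

$$W(y)\cdot\nabla u^\varepsilon(y)=\int\rho(x-y)\big(u_h(x)-u^\varepsilon(y)\big)\big(p_h(x)\cdot\nabla u^\varepsilon(y)-m(y)\big)\,\mathrm dx .$$

The last factor is nonpositive and has $\rho$-mean $-\gamma(y)$. Since $u\in C^{0,\beta}$ and $\varepsilon^\beta\le J$, we have $|u^\varepsilon-u|\le cJ$, and the middle factor is bounded by $cL^2J$ for $|x-y|\le L^2\varepsilon$. The remaining $x$ contribute $O(h^\infty)$.

*Step 2: the weight.* Let

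$$\zeta=e^{-\operatorname{dist}(\cdot,x_0)/r},\qquad\theta(t)=e^{-|t-u(x_0)|/(L^3J)},\qquad\chi=\zeta\,\theta(u^\varepsilon).$$

Then $\chi\ge1/c$ on $Z_r(x_0)$, and $\chi(y)\le c\chi(y')$ if $|y-y'|\le2L^2\varepsilon$. We claim that

$$\int\chi\sigma q^{j/2}\lesssim\varepsilon\int\chi mq^{j/2}+O(h^\infty),\qquad j=0,1.\tag{4.7}$$

By (4.1) and Poincaré's inequality, the oscillation of $u_h$ on $B_\varepsilon(y')$ is at most $c\varepsilon m(y')$. A chain of balls gives $|u_h(x)-u_h(y)|\lesssim\varepsilon\max_{[x,y]}m$ for $|x-y|\le L^2\varepsilon$. For $y'\in[x,y]$, (4.4) gives $\rho(x-y)q(y)^j\le c\varepsilon^{-d}q(y')^j$. Hence

$$\begin{aligned}(\sigma q^{j/2})(y)&\lesssim\varepsilon\sup_{B_{L^2\varepsilon}(y)}mq^{j/2}+O(h^\infty)\\&\lesssim\varepsilon^{1-d}\int_{B_{2L^2\varepsilon}(y)}mq^{j/2}+O(h^\infty),\end{aligned}\tag{4.8}$$

where (4.4) was used again. Integration against $\chi$ proves (4.7).

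*Step 3: conclusion.* Multiply (4.5) by $\chi$ and integrate by parts on $\mathbb T$. By (4.6),

$$|\nabla\chi\cdot W|\le c\chi\big(\sigma\sqrt q/r+\gamma/L\big)+O(h^\infty).$$

We absorb the term $\gamma/L$ and use (4.7), $m\sqrt q\le\sqrt{m\gamma}$, and Young's inequality. This yields

$$\int\chi\gamma\lesssim(\delta+\varepsilon^2/r^2)\int\chi m+O(h^\infty).\tag{4.9}$$

Next apply Lemma 4.1 to $v=\zeta\int_{-\infty}^{u^\varepsilon}\theta(t)\,\mathrm dt$. Since $\int\theta=2L^3J$ and $\omega\le c\sqrt\delta$, we get

$$\int\chi(m-\gamma)=\int\chi\,p^\varepsilon\cdot\nabla u^\varepsilon\le c\sqrt\delta\int\chi m+cL^3Jr^{d-1}.$$

For $\kappa_0$ large, (4.9) gives $\int\chi\gamma\le\frac12\int\chi m+O(h^\infty)$. Since $J,r\ge h$, the terms $O(h^\infty)$ are negligible, and $\int\chi m\lesssim Jr^{d-1}$. The assertions now follow from (4.7) and (4.9). ∎

## 5. Error estimate in the maximum norm

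**Theorem 5.1** (approximation). *Let $2\le d\le7$, $\Omega=(0,1)^d$, $k=1$, and $g\in C^{0,\beta}(\overline\Omega)$ with $0<\beta\le1$. On quasi-uniform triangulations,*

$$\|u-u_h\|_{L^\infty(\Omega)}\le c\,h^{2\beta/(3+\beta)}(1+|\log h|)^\kappa .$$

*The exponent $\kappa$ depends only on $d$. The constant $c$ depends only on $d$, $\alpha$, $\beta$, the quasi-uniformity constant, and a bound for $\|g\|_{C^{0,\beta}}$.*

By Theorem 3.1 it suffices to consider small $h$. We may also assume that $g$, and hence $u$, is Lipschitz. Indeed, mollifying the reflected datum does not increase its Hölder norm, and for fixed $h$ both minimizers depend continuously on $g$ in $L^\infty$.

With $\ell_0=\min\{r_0/4,1/(8c_b)\}$ we introduce

$$K=L^a,\quad\varepsilon_0=h^{2/(3+\beta)},\quad\varepsilon_1=K\varepsilon_0,\quad w=K^4\varepsilon_0,\quad\ell=\ell_0\varepsilon_0^{(1-\beta)/2},\quad\eta=J/L .$$

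The exponents hidden in $\lesssim$ below do not depend on $a$. We fix $a=a(d)$ so large that $K$ dominates all the resulting powers of $L$. For small $h$ we have $w\le\ell$. An index $0$ or $1$ refers to the quantities of section 4 for $\varepsilon_0$ or $\varepsilon_1$, for example $u^0=u^{\varepsilon_0}$ and $\delta_0=\varepsilon_0^{1+\beta}\le\varepsilon_0^2/\ell^2$.

The theorem follows once we derive a contradiction from the assumption

$$J\ge L^2w^\beta .\tag{5.1}$$

**Proposition 5.1** (spreading of errors). *Assume (5.1). If $\lambda\ge0$ and $u^1(x_0)-u(x_0)>\lambda+\eta$, then*

$$\int_{Z_\ell(x_0)}(u^1-u-\lambda)_+\ge\frac18\eta K^3\varepsilon_0\ell^{d-1}.$$

*Proof.* We take $x_0=0$ and set $R=L^2\varepsilon_1<w$.

*Step 1: a good level set of $u^0$.* The function $u_h-u^1(0)$ has mean zero with respect to the kernel of width $\varepsilon_1$. It is bounded by $cJ$ in $B_R$, and the kernel has mass $O(h^\infty)$ outside $B_R$. Hence

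$$|\{u_h>u^1(0)-\eta/8\}\cap B_R|\gtrsim R^d.$$

We have $B_R=Z_R(0)$ and $|u_h-u^0|\le\sigma_0$. By Proposition 4.1, the subset of $B_R$ where $|u_h-u^0|>\eta/8$ has measure $\lesssim\varepsilon_0R^{d-1}\le R^d/K$. For every $s\in(u^1(0)-\eta/2,\,u^1(0)-\eta/4)$, the set $F=\{u^0>s\}$ therefore satisfies

$$|F\cap B_R|\gtrsim R^d.\tag{5.2}$$

For a regular value $s$, let $\Sigma=\partial F$ with outer normal $\nu=-\nabla u^0/|\nabla u^0|$, and define

$$\mu=(1+p^0\cdot\nu+\delta_0)\,\mathcal H^{d-1}|_\Sigma .$$

Note that $|\nabla u^0|(1+p^0\cdot\nu+\delta_0)\le\gamma_0+\delta_0m_0$ and $\Sigma\cap B_r\subset Z_r(0)$. Apply the coarea formula, Proposition 4.1, and Chebyshev's inequality to the $O(L)$ radii $2^{-j}\ell\ge R$. This gives a regular value $s$ in the above interval such that

$$\mathcal H^{d-1}(\Sigma\cap B_r)\lesssim r^{d-1},\qquad\mu(B_r)\lesssim\varepsilon_0^2r^{d-3}\qquad(R\le r\le\ell).\tag{5.3}$$

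We fix this $s$.

*Step 2: variations of $F$.* On $\Sigma$ we have $\omega_0\le q_0+c\delta_0\le c(1+p^0\cdot\nu+\delta_0)$. Lemma 4.1 with $v=\xi1_F$ therefore gives, for Lipschitz $\xi\ge0$,

$$\int_\Sigma\xi\le c\int\xi\,\mathrm d\mu+\int_F\big((1+c\delta_0)|\nabla\xi|+c\xi\big).\tag{5.4}$$

Let $Y\in C^1_c(B_r;\mathbb R^d)$ with $|Y|\le\varepsilon_0$ and $|\nabla Y|\le1/2$. Set $F'=(\mathrm{id}+Y)(F)$ and $v=1_{F'}-1_F$. Since $(s-u^0)v\ge0$, Lemma 4.1 shows that

$$(g^0-s,v)\le(g^0-u^0,v)\le(1+c\delta_0)P(F';B_r)-P(F;B_r)+c\mu(B_r).$$

By the area formula, the right-hand side is at most $\int_\Sigma(\operatorname{div}_\Sigma Y+c|\nabla_\Sigma Y|^2)+c\mu(B_r)$, where $\nabla_\Sigma$ and $\operatorname{div}_\Sigma$ are tangential derivatives. The left-hand side equals

$$\int_0^1\int_\Sigma\big(g^0(x+\tau Y)-s\big)\,Y\cdot\operatorname{cof}(I+\tau\nabla Y)\nu\,\mathrm d\mathcal H^{d-1}\,\mathrm d\tau .$$

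Here $|g^0(x+\tau Y)-g(x)|\le c\varepsilon_0^\beta$ and $|\operatorname{cof}(I+\tau\nabla Y)\nu-\nu|\le c|\nabla_\Sigma Y|$. Since $\varepsilon_0^2\le\varepsilon_0^{1+\beta}=\delta_0$, we conclude that

$$-\int_\Sigma\big(\operatorname{div}_\Sigma Y+(s-g)Y\cdot\nu\big)\le c\int_\Sigma|\nabla_\Sigma Y|^2+c\mu(B_r).\tag{5.5}$$

*Step 3: the distance from a level set of $u$.* Let $t=u(0)+\eta/8$ and $U=\{u>t\}$. Then $s-t\ge\lambda+\eta/4$, and $\operatorname{dist}(0,U)\ge w$ by (5.1).

If $\operatorname{dist}(0,U)<2\ell$, let $b$ be the signed distance from section 2.3. Otherwise, including the case $U=\emptyset$, let $b\equiv2\ell$. In both cases $u\le t$ on $\{b>0\}\cap B_\ell$. Choose a smooth convex $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[\varepsilon_0,\infty)$, and $\psi''\le c/\varepsilon_0$. Set

$$f=\psi(b),\qquad\hat r=r+b(0),\qquad V(r)=|F\cap\{b>0\}\cap B_r| .$$

Then $b_+-\varepsilon_0\le f\le\hat r$ in $B_r$, and $\hat r\ge w$.

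Let $\varphi$ be smooth and nonincreasing, with $\varphi=1$ on $[0,1/2]$ and $\varphi=0$ on $[3/4,\infty)$. Define

$$\varphi_r(x)=\varphi(|x|/r),\qquad H(x)=\int_{|x|}^\infty\tau\varphi(\tau/r)\,\mathrm d\tau,\qquad I(r)=r^{1-d}\int_\Sigma\varphi_rf .$$

We claim that

$$I'(r)\ge-\frac c\ell I(r)-cr^{1-d}V(r)-\tilde O(\varepsilon_0\hat r/r^2)\qquad(R\le r\le\ell).\tag{5.6}$$

Consider $X=H\nabla f+f\varphi_rx$. We have $0\le H\le r^2\varphi_r$ and $\nabla H=-\varphi_rx$. The mixed terms in $\operatorname{div}_\Sigma X$ cancel, and $\varphi'\le0$ gives

$$\int_\Sigma\operatorname{div}_\Sigma X\ge\int_\Sigma H\operatorname{div}_\Sigma\nabla f-r^dI'(r).$$

Moreover,

$$|X|\le2r\hat r,\qquad|\nabla X|\le c(r^2/\varepsilon_0+\hat r),\qquad|\nabla_\Sigma X|\le H\psi''(b)|\nabla_\Sigma b|+c\hat r .$$

For a small constant $\vartheta$, the field $Y=-\vartheta\varepsilon_0(r\hat r)^{-1}X$ is thus admissible in (5.5). Dividing by $\vartheta\varepsilon_0(r\hat r)^{-1}$ and using (5.3) and $H\psi''\le cr^2/\varepsilon_0$, we obtain

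$$\begin{aligned}r^dI'(r)\ge{}&\int_\Sigma H\Big(\operatorname{div}_\Sigma\nabla f+(s-g)\nabla f\cdot\nu-c\vartheta\psi''(b)|\nabla_\Sigma b|^2\Big)\\&-cr^dI(r)-\tilde O(\varepsilon_0\hat r\,r^{d-2}).\end{aligned}\tag{5.7}$$

We fix $\vartheta$ with $c\vartheta\le1$. If $b$ is constant, the integral vanishes and (5.6) follows.

Otherwise $D^2b\,\nabla b=0$, so that $|\nu\cdot D^2b\,\nu|\le c|\nabla_\Sigma b|^2\le c(1-\nu\cdot\nabla b)$. The bracket in (5.7) is therefore at least

$$\psi'(b)(\Delta b+s-g)-c\psi'(b)(1-\nu\cdot\nabla b).$$

Where $b\ge0$ we have $b^\beta\le2\varepsilon_0^\beta+\varepsilon_0^{\beta-1}f$. Since $s-t\ge L\varepsilon_0^\beta/4$, (2.5) shows that the first term is at least $-c\ell^{-2}f$. Its contribution to (5.7) is at least $-cr^dI(r)/\ell$.

For the second term put $\xi=H\psi'(b)$. Inequality (5.4) and the divergence theorem give, respectively,

$$\begin{aligned}\int_\Sigma\xi&\le cr^2\mu(B_r)+(1+c\delta_0)\int_FH\psi''(b)+crV(r),\\ \int_\Sigma\xi\,\nu\cdot\nabla b&\ge\int_FH\psi''(b)-crV(r).\end{aligned}$$

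Since $\nabla b\cdot\nabla b(0)\ge1/2$ in $B_\ell$, integration along lines yields $\int_{B_r}\psi''(b)\le cr^{d-1}$. Subtracting the two inequalities, we find

$$\int_\Sigma\xi(1-\nu\cdot\nabla b)\le crV(r)+\tilde O(\varepsilon_0^2r^{d-1}).$$

This proves (5.6).

*Step 4: a weighted isoperimetric inequality.* Let $c_1=|B_{1/8}|/2$. We show that, for $R\le r\le\ell/2$,

$$V(r)\le c_1r^d\quad\Longrightarrow\quad r^{1-d}V(r)\le\frac r{\hat r}\big(cI(2r)+\tilde O(\varepsilon_0)\big).\tag{5.8}$$

This is a case of a weighted Poincaré inequality (cf. [BS88]), which we verify directly. Let $B'=B_{r/8}(r\nabla b(0)/2)$. For $x\in B_r\cap\{b>0\}$, $y\in B'$, and $\tau\in[0,1]$, the choice of $\ell_0$ ensures $b(x+\tau(y-x))\ge\tau\hat r/8$. Integrate the gradient of a smooth $v$ along these segments, changing variables in $x$ for $\tau\le1/2$ and in $y$ for $\tau>1/2$. This gives

$$\frac1{|B'|}\int_{B'}\int_{B_r\cap\{b>0\}}|v(x)-v(y)|\,\mathrm dx\,\mathrm dy\le cr\int_0^1\int_{B_r\cap\{b\ge\tau\hat r/8\}}|\nabla v|\,\mathrm dx\,\mathrm d\tau\le c\frac r{\hat r}\int_{B_r}b_+|\nabla v| .$$

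By strict approximation, the outer inequality extends to $v=1_F$. The left-hand side is then at least $V(r)/2$, since $|F\cap B'|\le V(r)\le|B'|/2$. Now $b_+\le f+\varepsilon_0$ and (5.3) imply (5.8).

*Step 5: conclusion.* Let $T=\ell^{1-d}V(\ell)$, and suppose that $T<w/K$. For $\ell/2\le r\le\ell$ we then have $r^{-d}V(r)\le c/K<c_1$. For these radii, (5.4) with $\xi=\varphi_rf$ gives $I(r)\lesssim T+\varepsilon_0$.

Let $r_*\ge R$ be minimal such that $V(r)\le c_1r^d$ on $[r_*,\ell]$, and put $I^*(r)=\max_{[r,\ell]}I$. Integrating (5.6) and using (5.8), we find for $r_*\le r\le\ell/2$ that

$$I^*(r)\le\frac c\ell\int_r^\ell I^*(r')\,\mathrm dr'+\tilde O(T+\varepsilon_0\hat r/r).$$

The quotient $\hat r/r$ decreases in $r$, so Gronwall's lemma yields $I^*(r)\lesssim T+\varepsilon_0\hat r/r$. By (5.8),

$$r_*^{-d}V(r_*)\lesssim T/w+\varepsilon_0/R\le2/K .$$

Continuity forces $r_*=R$. Since $b>0$ in $B_R$, this contradicts (5.2). Hence $V(\ell)\ge K^3\varepsilon_0\ell^{d-1}$.

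On $F\cap\{b>0\}\cap B_\ell$ we have $u^0-u-\lambda\ge\eta/4$. This set lies in $Z_\ell(0)$, because $s-cJ\le u\le t$ there. Finally, Proposition 4.1 gives

$$\int_{Z_\ell(0)}|u^1-u^0|\le\int_{Z_\ell(0)}(\sigma_0+\sigma_1)\lesssim K\varepsilon_0J\ell^{d-1},$$

which is less than $\eta K^3\varepsilon_0\ell^{d-1}/8$. The assertion follows. ∎

*Proof of Theorem 5.1.* Assume (5.1).

*Step 1: the error survives mollification.* Choose $x_0$ with $|u_h(x_0)-u(x_0)|=J$. By (4.1), the mean of $|u_h-u(x_0)|$ over $B_w(x_0)$ is at least $J/c$. On this ball $|u-u(x_0)|\le cJ/L^2$, and the mean of $|u_h-u^1|$ is $\lesssim J/K^3$ by Proposition 4.1. After changing the sign of $g$ if necessary, we thus have

$$\max(u^1-u)>2c_2J\tag{5.9}$$

with a constant $c_2>0$ independent of $h$.

*Step 2: comparison with $u$.* For $\lambda\ge c_2J$ let $A_\lambda=\{u^1-u>\lambda\}$ and $v=(u^1-u-\lambda)_+$. Since $g-u$ is a subgradient of the total variation at $u$,

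$$(g-u,v)\le\int_{A_\lambda}\big(|\nabla u^1|-|\nabla u|\big).$$

Lemma 4.1 and $m_1q_1\le\gamma_1$ give

$$(g^1-u^1,v)\ge\int_{A_\lambda}\big(|\nabla u^1|-2\gamma_1-c\delta_1m_1-(1+c\delta_1)|\nabla u|\big).$$

Multiply the first inequality by $1+c\delta_1$ and subtract the second. The terms with $|\nabla u|$ cancel. Since $|g-g^1|+\delta_1\le c\varepsilon_1^\beta\le cJ/L^2$, we obtain

$$J\int v\le c\int_{A_\lambda}(\gamma_1+\delta_1m_1).\tag{5.10}$$

*Step 3: counting.* Partition $\mathbb T$ into congruent cubes with diameter in $[\ell/2,\ell)$, and $\mathbb R$ into intervals of length $J$. A *cell* is the set of points in one cube at which $u$ lies in one interval. There are at most $ch^{-d-1}$ nonempty cells. Let $N(\lambda)$ be the number of cells that meet $A_\lambda$.

A cell is contained in $Z_\ell(x)$ for each of its points $x$. Since $\delta_1+\varepsilon_1^2/\ell^2\le cK^2\varepsilon_0^{1+\beta}$ and $\varepsilon_0^\beta\le J$, inequality (5.10) and Proposition 4.1 imply

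$$\int v\lesssim N(\lambda)\,K^2\varepsilon_0J\ell^{d-1}.$$

Choose one point of $A_{\lambda+\eta}$ in each cell that meets this set. The slabs $Z_\ell$ around these points overlap at most $cL$ times. Proposition 5.1 therefore gives

$$N(\lambda+\eta)\,K^3\varepsilon_0J\ell^{d-1}\lesssim\int v .$$

By the choice of $K$ we conclude that $N(\lambda+\eta)\le N(\lambda)/L$. Starting from $\lambda=c_2J$ and iterating $\lfloor c_2L\rfloor$ times yields

$$N(2c_2J)\le ch^{-d-1}L^{-\lfloor c_2L\rfloor}<1$$

for small $h$. This contradicts (5.9). Thus $J\le L^{2+4a}h^{2\beta/(3+\beta)}$. ∎

*Remark 5.1.* (i) The condition $d\le7$ enters only through (2.5). The cube is used to remove the boundary by reflection.

(ii) We do not know whether the logarithmic factor is necessary. Optimal rates for $k\ge2$ and for other domains are not determined here.

## 6. Sharpness of the exponent

The following result applies in particular to the uniform triangulations by halved squares used in [Bar12].

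**Theorem 6.1** (lower bound). *Let $d\ge2$, $\Omega=(0,1)^d$, $k=1$, $\alpha>0$, and $0<\beta\le1$. Consider a sequence of quasi-uniform triangulations with $h\to0$ whose face normals belong to a fixed finite set. Then there is $g\in C^{0,\beta}(\overline\Omega)$ such that*

$$\limsup_{h\to0}h^{-2\beta/(3+\beta)}\|u-u_h\|_{L^\infty(\Omega)}>0 .$$

*Proof.* Place the origin at the center of $\Omega$. Let $z\in C_c^\infty(\Omega;\mathbb R^d)$ satisfy $|z|\le1$ and $z=-x/|x|$ on $A=\{1/8\le|x|\le3/8\}$. Suppose $u\in W^{1,1}\cap L^\infty$ is radial and nonincreasing, with gradient supported in $A$. Then $u$ is the minimizer for $g=u-\operatorname{div}z$, and

$$E(v)-E(u)=Q(v)+\tfrac12\|v-u\|_{L^2}^2,\qquad Q(v)=\int_\Omega\big(|Dv|-z\cdot Dv\big).\tag{6.1}$$

The functional $Q$ is nonnegative and sublinear.

*Step 1: interpolation of a ramp.* Let $\Phi$ be smooth and nonincreasing, with $\Phi=1$ on $(-\infty,0]$ and $\Phi=0$ on $[1,\infty)$. Since $\Phi'$ has one sign and $\Phi'''$ is bounded, $|\Phi''|^2\le c|\Phi'|$. Let $v_{r,\varepsilon}(x)=\Phi((|x|-r)/\varepsilon)$, with $r$ close to $1/4$ and $h\le\varepsilon$ small. The interpolation error $e$ of this function satisfies

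$$|\nabla e|\le ch\varepsilon^{-2}\big(|\Phi'|^{1/2}+h/\varepsilon\big).$$

The integrand of $Q(\mathcal I_hv_{r,\varepsilon})$ is at most $c\min\{|\nabla e|,\varepsilon|\nabla e|^2/|\Phi'|\}\le ch^2/\varepsilon^3$. It is supported in a shell of volume $c\varepsilon$. Hence

$$Q(\mathcal I_hv_{r,\varepsilon})+\|e\|_{L^\infty}\le c(h/\varepsilon)^2.\tag{6.2}$$

*Step 2: the datum.* For a small constant $\theta$ and a rapidly decreasing subsequence $(h_j)$, set

$$\varepsilon_j=\theta h_j^{2/(3+\beta)},\qquad r_j=\tfrac14+3\varepsilon_j,\qquad u=\sum_j\varepsilon_j^\beta v_{r_j,\varepsilon_j}.$$

We require that $h_1$ be small, $h_j\le\varepsilon_j$, $\varepsilon_{j+1}\le\varepsilon_j/4$, and $\sum_{i>j}\varepsilon_i^\beta\le h_j$. The transition zones are disjoint. An interval of radii of length $l$ meets at most two of them partially, and those it contains have total height at most $cl^\beta$. Thus $u,g\in C^{0,\beta}(\overline\Omega)$.

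Write $h=h_j$ and $\varepsilon=\varepsilon_j$. Compare $u_h$ with the interpolant of $\sum_{i<j}\varepsilon_i^\beta v_{r_i,\varepsilon_i}+\varepsilon^\beta v_{r_j,\varepsilon/\theta}$, in which the $j$th ramp is widened. By (6.1) and (6.2),

$$Q(u_h)\le C_jh^2+c\theta^2\varepsilon^\beta(h/\varepsilon)^2+c\varepsilon^{1+2\beta}/\theta,$$

where $C_j$ depends only on the earlier ramps. We have $\varepsilon^{1+\beta}=\theta^{3+\beta}(h/\varepsilon)^2$. Choosing $h_j$ so small that $C_j\le\theta^2\varepsilon^{\beta-2}$, we obtain

$$Q(u_h)\le c\theta^2\varepsilon^\beta(h/\varepsilon)^2,\tag{6.3}$$

with $c$ independent of $\theta$ and $j$.

*Step 3: the cost of resolving the ramp.* Suppose $\|u-u_h\|_{L^\infty}\le\varepsilon^\beta/8$. On every ray from the origin, the second difference of $u_h$ at the radii $r_j$, $r_j+\varepsilon$, $r_j+2\varepsilon$ is at least $\varepsilon^\beta/2$. The radial derivative therefore has variation at least $\varepsilon^{\beta-1}/2$ between these radii.

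Fix a spherical cap of directions at positive distance from all face normals and their negatives. Let $C$ be the part of the shell $r_j\le|x|\le r_j+2\varepsilon$ over this cap. Integration over the rays gives

$$\varepsilon^{\beta-1}\le c\sum_S\int_{S\cap C}\big|[\nabla u_h]_S\big|,$$

where $S$ runs over the faces. The jump $[\nabla u_h]_S$ is normal to $S$, so its modulus is at most $c|[\nabla u_h]_S\wedge x|$ for $x\in S\cap C$. Since $\nabla u_h\wedge x$ is affine on each element, an inverse trace estimate yields

$$\varepsilon^\beta(h/\varepsilon)\le c\int_{A'}|\nabla u_h\wedge z|,\qquad A'=\{r_j-\varepsilon<|x|<r_j+3\varepsilon\}.$$

On $A'$ we have $|\nabla u_h\wedge z|^2\le2|\nabla u_h|(|\nabla u_h|-z\cdot\nabla u_h)$. The oscillation of $u_h$ on $A'$ is at most $2\varepsilon^\beta$, so integration by parts gives $\int_{A'}|\nabla u_h|\le Q(u_h)+c\varepsilon^\beta\le c\varepsilon^\beta$. By the Cauchy–Schwarz inequality,

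$$\varepsilon^\beta(h/\varepsilon)^2\le cQ(u_h).$$

For small $\theta$ this contradicts (6.3). Hence $\|u-u_{h_j}\|_{L^\infty}>\theta^\beta h_j^{2\beta/(3+\beta)}/8$ for every $j$. ∎
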